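# A calibration test for logistic regression that tolerates any minority of corrupted records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grouped calibration tests survive a few records with a wrongly entered covariate, but entry errors occur at a rate, and in a large cohort a fixed rate defeats them. Protection against $k$ arbitrary records is no remedy, because it conceals misfit of order $k/n$. We show that this limit can be escaped when the errors are chosen without regard to the data. The test proposed here keeps its level at every sample size and under every covariate distribution when any prescribed fraction below one half of the records carry errors of unknown kind in some of the covariates. It needs no error distribution, replicates, validation sample or excluded instrument. For correlated covariates in a class that contains almost every normal law, with a minority of them suspect, it detects link departures at the clean-data rate $n^{-1/2}$, uniformly over the errors. Exactly one nonlinear direction is lost, and no valid test recovers it. For a second, nonparametric class of designs the rate is $n^{-1/2+o(1)}$. The fraction one half is sharp, and tests that see only predictions and outcomes cannot keep the clean-data rate beyond order $\sqrt n$ corrupted records.

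## 1 Introduction

When a calibration test rejects a clinical risk model, the fault may lie in the model or in the records. A laboratory value in the wrong units gives a wrong prediction from a correct model, and enough such values give a rejection. The analyst needs a test that responds to a wrong model and not to entry errors, and needs it most in large routinely collected cohorts, where the errors number in the hundreds.

Ebrahim, Hussein and El-Kotory (2026) showed that one corrupted covariate in a thousand disturbs the score test of Stukel (1988). Their test, EDGE, pools residuals over the risk groups of Hosmer and Lemeshow (1980), which bounds the influence of a record while the coefficients are held fixed. Ebrahim, Khattab and El-Kotory (2026) prove a similar bound for another grouped statistic. EDGE's authors had hoped for protection over a range of error rates, but found that it depends on the count. With $1\%$ of covariates reversed, the false-alarm rate at ten groups is $0.182$ at $n=1000$ and $0.903$ at $n=5000$.

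Robust testing suggests that this cannot be repaired. A test valid under $k$ arbitrary records cannot detect departures of smaller order than $k/n$ (Huber 1965). Bounded-influence tests are accordingly designed for $k$ of order $\sqrt n$ (Heritier and Ronchetti 1994), and the optimal separation for robust kernel tests is $\max(n^{-1/2},k/n)$ (Schrab and Kim 2025).

Tests for measurement-error models allow every record to be wrong and can reach the rate $n^{-1/2}$, but they require an additive error whose law is known or is estimated from further data (Hall and Ma 2007; Ma et al. 2011; Song and Yuan 2025). Without such data there are identification results for additive errors (Schennach and Hu 2013), some of which use the correctly measured covariates as instruments (Ben-Moshe, D'Haultfœuille and Lewbel 2017). For more general errors, Hu and Schennach (2008) use an excluded instrument. We know of no test of fit that combines a fixed rate of errors of unknown kind with power at the rate $n^{-1/2}$.

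We construct one. Its contributions are:

1. **Level under any minority of corrupted records.** The guarantee holds for every $n$, with the coefficients and the covariate distribution unknown (Theorem 1).
2. **Power at the clean-data rate.** For a class of correlated designs the test detects link departures of order $n^{-1/2}$ whatever the errors are (Theorem 2). The corrupted covariates need not be known (Corollary 1). A second class, which includes independent covariates, gives nearly the same rate when the suspect covariates have bounded spread given the others (Theorem 3).
3. **Limits that hold for every test.** The fraction one half cannot be reached, predictions and outcomes alone do not suffice, the one lost direction cannot be recovered, and independent covariates do not allow the exact rate $n^{-1/2}$ (Proposition 1).

Section 2 constructs the test, Section 3 gives its power and Section 4 the limits. Section 5 discusses its use. The proofs are in Appendix A.

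## 2 The test and its level

### 2.1 Records and errors

The true records $(x_i,z_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed. The outcome $y$ is binary, $x\in\mathbb R^q$ holds the *suspect* covariates and $z\in\mathbb R^r$ the *trusted* ones. With $\pi(t)=e^t/(1+e^t)$, the null hypothesis is that for some coefficients
$$
\Pr(y=1\mid x,z)=\pi(\eta),\qquad \eta=\xi+\zeta,\quad \xi=\beta_0+\beta^\top x,\quad \zeta=\gamma^\top z .
$$
The distribution of $(x,z)$ is unrestricted.

Call a map $T:\mathbb R^q\to\mathbb R^q$ *admissible* if the inverse image of every half-space is a half-space. Half-spaces may be open or closed, and $\emptyset$ and $\mathbb R^q$ count among them. Every affine map is admissible. This covers wrong units, misplaced decimal points, sign errors, offsets, exchanged fields, and replacement by a default or an unrelated value. When $q=1$ every monotone map is admissible, including rounding and truncation.

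We observe $(\tilde x_i,z_i,y_i)$ with $\tilde x_i=T_i(x_i)$. The *errors have rate at most $\varepsilon$* if the $T_i$ are independent random admissible maps, independent of the records, and
$$
\frac1n\sum_{i=1}^n\Pr(T_i\ne\mathrm{id})\le\varepsilon .
$$
The analyst supplies only the bound $\varepsilon<1/2$. The maps need not be identically distributed and may be deterministic. By conditioning, the results therefore cover any choice of up to $\varepsilon n$ records and their errors made without looking at the data. The three covariate corruptions of Ebrahim, Hussein and El-Kotory (2026), multiplication by $4$, $-4$ and $1/10$, are of this kind.

### 2.2 A residual on which errors act linearly

For a function $\varphi$ on $\mathbb R^q$ and $c\in\mathbb R^r$ define
$$
R(\varphi,c;x,z,y)=\{y-\varphi(x)\}\,\bigl|y-\pi(c^\top z)\bigr| . \tag{1}
$$
Put $s(x)=\pi(\xi)$. Odds multiply under the null hypothesis, so
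$$
\mathbb E[R(s,\gamma)\mid x,z]=\pi(\eta)(1-s)\{1-\pi(\zeta)\}-\{1-\pi(\eta)\}\,s\,\pi(\zeta)=0 . \tag{2}
$$

The suspect covariates enter (1) linearly, through a function of $x$ alone. On average, the errors only replace $\varphi$ by
$$
K\varphi(x)=\frac1n\sum_i\mathbb E\,\varphi(T_ix).
$$
For $\varepsilon<1/2$ the operator $K$ is invertible, so $\varphi=K^{-1}s$ gives residuals of average mean zero on the corrupted records. This function is unknown, but it lies in a known small class. Put $L=1/(1-2\varepsilon)$ and let $\Phi$ consist of the functions
$$
\varphi(x)=\int \mathbf 1\{x\in H_\omega\}\,m(d\omega),
$$
where $(H_\omega)$ is a measurable family of half-spaces and $m$ is a signed measure of total variation at most $L$.

The weighting in (1) is of the kind used by Huang and Wang (2001) and Tan (2019). Inverting a *known* error operator is the corrected-score method of Nakamura (1990).

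### 2.3 The statistic and its critical value

Write $R_i=R(\varphi,c;\tilde x_i,z_i,y_i)$ and $k(z,z')=\exp(-\lVert z-z'\rVert_1)$. The statistic $S\ge0$ is defined by
$$
S^2=\inf_{\varphi\in\Phi,\ c\in\mathbb R^r}\ \frac1n\sum_{i,j}R_iR_j\,k(z_i,z_j). \tag{3}
$$
This is a pooled statistic. If each axis of $z$ is cut at the points of an independent unit-rate Poisson process, two records share a cell with probability $k(z_i,z_j)$. The double sum is thus the sum of squared group totals, averaged over random partitions of the trusted covariates.

**Theorem 1 (Level).** *Under the null hypothesis, for every $n$, every covariate distribution and all errors of rate at most $\varepsilon<1/2$,*
$$
\Pr\Bigl\{S>\frac{1+\sqrt{2\log(1/\alpha)}}{1-2\varepsilon}\Bigr\}\le\alpha .
$$

"The test" below rejects on this event. Replacing one record arbitrarily, outcome included, moves $S$ by at most $2(1+L)/\sqrt n$. This influence bound includes the refit, because (3) minimises over all the unknowns.

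The quadratic form is a kernel conditional-moment statistic (Bierens 1982; Muandet, Jitkrittum and Kübler 2020). Minimising it to obtain a valid test is a standard device; see Antoine and Lavergne (2026). Testing whether an integral equation has a solution also appears in work on proxy variables (Miao, Geng and Tchetgen Tchetgen 2018; Wu et al. 2025). What has to be shown here is that the free function $\varphi$ does not absorb the misfit along with the errors.

## 3 Why errors cannot imitate a wrong link

Suppose now that the true risk is $p(\eta)$. Local departures in a continuous direction $\lambda$ are
$$
p_\theta(\eta)=\pi\{\eta+\theta\lambda(\eta)\},\qquad |\lambda(\eta)|\le Ce^{C|\eta|}. \tag{4}
$$
Stukel's directions $\eta^2\mathbf 1\{\eta\ge0\}$, $\eta^2\mathbf 1\{\eta<0\}$ and $\eta|\eta|$ are examples, as are $\eta^2$ and $\eta^3$.

Throughout this section $z$ has a positive, infinitely differentiable density $g$, and $F(dx\mid z)$ is the conditional law of $x$. The conditions on the design concern power only, and the test makes no use of them.

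### 3.1 Correlated covariates

**(A)** $F(dx\mid z)\propto\exp(x^\top Bz)F(dx)$, where $F$ is any probability measure with all exponential moments, and the linear map $z\mapsto(Bz,\gamma^\top z)$ has rank $q+1$.

In words, $x$ follows a canonical-link regression on $z$, such as a normal, Poisson or binary one. For one suspect covariate, the rank condition says that the score that predicts $x$ and the score that enters the risk are linearly independent. For jointly normal covariates, $-B$ is a block of the precision matrix. Then (A) holds for almost every covariance matrix whenever $r>q$ and $\gamma\ne0$.

**Theorem 2 (Power at the clean-data rate).** *Assume (A) and let $\varepsilon<1/2$.*

*(a) If $\lambda$ is not a linear combination of $1$, $\eta$ and $\pi(\eta)$, there are $\theta_0>0$ and $C$ such that under (4), for all $n$, all $0<|\theta|\le\theta_0$ and all errors of rate at most $\varepsilon$,*
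$$
\Pr(\text{the test does not reject})\le\frac{C}{\sqrt n\,|\theta|}.
$$

*(b) Let $p:\mathbb R\to(0,1)$ be a fixed continuous link. The same probability is at most $C/\sqrt n$, unless there are constants $h,j,C_0$ with*
$$
p(\eta+h)=C_0e^{j\eta}\{1-p(\eta)\}\quad\text{for all }\eta. \tag{5}
$$

*The constants do not depend on $n$ or on the errors.*

The rate in (a) cannot be improved. If $\mathbb E\lambda(\eta)^2<\infty$, no test detects $\theta=o(n^{-1/2})$ even on clean data with known coefficients. For a distribution function $p$, equation (5) forces exponential tails of the same rate at both ends. Part (b) therefore covers the probit, log–log, complementary log–log, cauchit and $t$ links.

The mechanism is an identity. Put $w=Bz$; under (A), $w$ and $\zeta$ can be varied separately. Up to a normalising factor, a change in $\varphi$ changes $\mathbb E[R(\varphi,\gamma)\mid z]$ under the logistic model by a function of the form
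$$
J(w,\zeta)=\int a(x)\{1-\pi(\eta)\}e^{x^\top w}F(dx).
$$
Whatever $a$ is,
$$
J(w,\zeta)+e^{\beta_0+\zeta}J(w+\beta,\zeta)=\int a(x)e^{x^\top w}F(dx), \tag{6}
$$
and the right side does not depend on $\zeta$. A contrast between four strata of $z$ therefore cancels the unknown function exactly, while a link departure leaves a term that varies with $\zeta$. The error distribution never has to be estimated.

This is functional differencing in the sense of Bonhomme (2012). For normal $F$ and constant $a$, (6) is the known recursion for the logistic-normal integral (Pirjol 2013).

### 3.2 When the corrupted covariates are unknown

Suppose there are $N$ covariates, and affine errors of rate at most $\varepsilon$ act on an unknown set of at most $m$ of them. Run the test with each set of $2m$ covariates as $x$, at level $\alpha/\binom{N-m}{m}$. Reject if every set of $m$ covariates is contained in a set for which the test rejected.

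**Corollary 1 (Unknown location).** *Let $N>4m$. This procedure has level $\alpha$ for every $n$ and every covariate distribution. If the covariates are jointly normal and more than $2m$ slopes are non-zero, then for almost every covariance matrix it satisfies both bounds of Theorem 2.*

### 3.3 Designs without a canonical link

The second class of designs puts no parametric form on the dependence. It asks for one direction in $z$ that changes the risk and leaves the law of $x$ alone.

**(B)** There are a vector $d$ with $\gamma^\top d=1$ and constants $\tau,\sigma>0$ such that:

- **(B1)** $F(\cdot\mid z+td)=F(\cdot\mid z)$ for all $t$, and $z\mapsto F(\cdot\mid z)$ is continuous in total variation.
- **(B2)** Given $z$, the support of $\beta^\top x$ is an interval, and $\Pr(|\beta^\top x|>t\mid z)\le\exp\{-(1+o(1))t^2/(2\tau^2)\}$ as $t\to\infty$, locally uniformly in $z$.
- **(B3)** On the unit ball about $td$, the function $1/g$ and its derivatives up to order $r$ are bounded by $\exp\{(1+o(1))t^2/(2\sigma^2)\}$ as $|t|\to\infty$.

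**Theorem 3 (Nearly the clean-data rate).** *Assume (B) and let $\varepsilon<1/2$. Let $\lambda$ have polynomial growth and agree on a half-line with a polynomial of degree at least two. For every $\kappa>1+\tau^2/\sigma^2$, the conclusion of Theorem 2(a) holds with $|\theta|^\kappa$ in place of $|\theta|$.*

If $x$ is bounded given $z$, locally uniformly in $z$, then $\tau$ can be taken arbitrarily small, and the test detects $\theta=n^{-a}$ for every $0<a<1/2$. One example is $x=Bz+{}$noise with $z$ normal, $\gamma$ outside the row space of $B$, and independent noise having any density of bounded connected support. For independent normal $x$ and $z$, take $\tau^2=\operatorname{Var}\xi$ and $\sigma^2=\operatorname{Var}\zeta$. The test then detects $\theta=n^{-a}$ for every $0<a<\sigma^2/\{2(\sigma^2+\tau^2)\}$.

## 4 What no test can do

Call a test *valid at rate $\varepsilon$* if it has level $\alpha$ for every null distribution and all errors of rate at most $\varepsilon$.

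**Proposition 1 (Limits).**

*(a) **One half is sharp.** For a test valid at rate $1/2$, any $n$ and any distribution of the records, the infimum of the power over errors of rate $1/2$ is at most $\alpha$.*

*(b) **Predictions and outcomes do not suffice.** Freeze the coefficients, with $q=1$, $\beta\neq0$ and $\gamma\ne0$. Let $\eta$ have support unbounded on both sides, and let $\lambda$ have compact support. There is $c_0>0$ with the following property. Any test that uses only predicted risks and outcomes, and has level $\alpha$ for every design when each $x$ is multiplied by four with probability $\varepsilon$, has power at most $\alpha$ against (4) on clean data, for all $n$ and all $|\theta|\le c_0\varepsilon$.*

*(c) **The exceptional direction is real.** Let $(x,z)$ be non-singular normal, $\beta\ne0$ and $\lambda=a_0+a_1\eta-\pi(\eta)$. For each $t>0$, tests valid at a rate $\varepsilon>0$ have power at most $\alpha+o(1)$ against $\theta=t/\sqrt n$ on clean data.*

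*(d) **The exact rate needs dependence.** Let $q=1$ and $\beta\neq0$. Let $x$ have a density and all exponential moments, and let $z$ be normal and independent of $x$. Suppose that with probability $\varepsilon>0$ each $x$ is replaced by an independent copy. For every $\lambda$ and $t$, tests valid at rate $\varepsilon$ have power at most $\alpha+o(1)$ against $\theta=t/\sqrt n$.*

Part (b) applies to the Hosmer–Lemeshow test, EDGE and Stukel's test in external validation, whatever partition or critical value is used. Power at the rate $n^{-1/2}$ limits them to order $\sqrt n$ corrupted records. Under (A), Theorem 2 detects the same alternatives at that rate with $0.49n$.

## 5 Discussion

### 5.1 What the other covariates add

A predicted risk merges the suspect and trusted covariates into one number, and after that a wrong input and a wrong link can look exactly alike. Kept apart, they leave different traces. An entry error contributes one unknown function of $x$, while a wrong link couples $x$ to $z$. Correlation between the covariates makes the difference visible at the parametric rate.

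### 5.2 When a grouped test is preferable

The critical value of Theorem 1 is conservative, and the constants in Theorems 2 and 3 come from compactness arguments and may be large. We report no simulations. With a thousand patients and a handful of errors we would expect EDGE to be more powerful. The present results concern large samples with a persistent error rate.

For fixed $c$, computing (3) is an $\ell_1$-constrained least-squares problem, over $O(n)$ step functions when $q=1$. The search over $c$ is not convex, and an incomplete search overstates $S$.

### 5.3 Limitations and open questions

The error maps must be independent of the records, and some covariates must be free of error. Power is proved for link departures under (A) or (B). A model with only two covariates, normal and correlated, satisfies neither. We do not know whether the exponent in Theorem 3 is optimal for unbounded $x$. The best constant in Theorem 2, and the case in which every covariate is corrupted in some records, remain open.

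## Appendix A Proofs

**Notation.** Let $\mathcal H$ be the reproducing-kernel Hilbert space of $k$, and put $k_z=k(z,\cdot)$, so that $\lVert k_z\rVert=1$. The letter $C$ denotes constants that do not depend on $n$. We use three standard facts.

- **(F1)** $\lVert f\rVert^2$ is proportional to $\int|\hat f(\omega)|^2\prod_l(1+\omega_l^2)\,d\omega$. It is therefore controlled by the $L^2$ norms of the derivatives of $f$ up to order $r$.
- **(F2)** A signed measure with all exponential moments is zero if its Laplace transform vanishes on an open set.
- **(F3)** A finite signed measure $m$ on $\mathbb R$ is zero if $\int\pi(u+t)\,m(du)$ is constant on a set of $t$ of positive measure. Indeed this function is analytic, and its derivative is a convolution with the logistic density, whose Fourier transform has no zeros.

### A.1 Proof of Theorem 1

Write $K=(1-\varepsilon)I+\varepsilon Q$, where $Q\varphi(x)=\mathbb E\varphi(Tx)$ for a random admissible map $T$, which may equal the identity. On bounded functions,
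$$
K^{-1}=\sum_{l\ge0}\frac{(-\varepsilon)^l}{(1-\varepsilon)^{l+1}}\,Q^l ,
$$
and the absolute values of the coefficients sum to $L$. The function $s(x)=\int_0^1\mathbf 1\{\xi>\operatorname{logit}u\}\,du$ is a probability mixture of half-space indicators, and $Q$ preserves such mixtures. Hence $\varphi_0=K^{-1}s\in\Phi$. Since $K$ fixes constants, $|y-\varphi_0|=|K^{-1}(y-s)|\le L$ for $y\in\{0,1\}$.

The elements $W_i=R_i(\varphi_0,\gamma)k_{z_i}$ of $\mathcal H$ are independent and have norm at most $L$. By linearity in $\varphi$ and (2),
$$
\sum_i\mathbb EW_i=n\,\mathbb E[R(K\varphi_0,\gamma;x,z,y)\,k_z]=0 .
$$
Therefore $\mathbb E\lVert\sum_i W_i\rVert^2=\sum_i\mathbb E\lVert W_i-\mathbb EW_i\rVert^2\le nL^2$. Changing one $W_i$ changes the norm of the sum by at most $2L$. The bounded-differences inequality (McDiarmid 1989) gives
$$
\Pr\Bigl\{n^{-1/2}\Bigl\lVert\sum_iW_i\Bigr\rVert>L(1+u)\Bigr\}\le e^{-u^2/2}.
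$$
Finally, $S\le n^{-1/2}\lVert\sum_iW_i\rVert$. ∎

### A.2 Two lemmas

For a clean record with risk $p(\eta)$ define
$$
\Delta(p)=\inf\bigl\{\lVert\mathbb E[R(\varphi,c)k_z]\rVert:\ \varphi\text{ measurable},\ |\varphi|\le L,\ c\in\mathbb R^r\bigr\}.
$$
This quantity does not involve the error maps.

**Lemma 1.** *For all errors, $\Pr(\text{the test does not reject})\le C/\{\sqrt n\,\Delta(p)\}$, where $C$ depends only on $q$, $r$, $\varepsilon$ and $\alpha$.*

*Proof.* Let $W_i=R_i(\varphi,c)k_{z_i}$ and
$$
Z_n=\sup_{\varphi\in\Phi,\,c}\ n^{-1/2}\Bigl\lVert\sum_i(W_i-\mathbb EW_i)\Bigr\rVert .
$$
We have $\sum_i\mathbb EW_i=n\,\mathbb E[R(K\varphi,c)k_z]$ and $|K\varphi|\le L$, so $S\ge\sqrt n\,\Delta(p)-Z_n$. It suffices to show that $\mathbb EZ_n\le C$.

By the definition of $\Phi$, $Z_n$ is at most $1+L$ times the same supremum with $R$ replaced by the functions
$$
f=y\,|y-\pi(c^\top z)|\quad\text{or}\quad f=\mathbf 1\{\tilde x\in H\}\,|y-\pi(c^\top z)| .
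$$
These are products of members of bounded Vapnik–Chervonenkis classes, so their $L^2$ covering numbers are polynomial, uniformly over probability measures.

Symmetrise with independent signs $\epsilon_i$ and condition on the data. The argument of A.1, applied to the terms $\epsilon_i(f_i-f_i')k_{z_i}$, shows that the process $n^{-1/2}\lVert\sum_i\epsilon_if_ik_{z_i}\rVert$ has sub-Gaussian increments in the empirical $L^2$ distance. The entropy-integral bound gives $\mathbb EZ_n\le C$ (van der Vaart and Wellner 1996, Sections 2.2, 2.3 and 2.6). ∎

To bound $\Delta$ from below, put
$$
U(z)=\int(1-\varphi)\,p(\eta)\,F(dx\mid z),\qquad V(z)=\int\varphi\,\{1-p(\eta)\}\,F(dx\mid z).
$$
For $f\in\mathcal H$,
$$
\langle\mathbb E[Rk_z],f\rangle=\int fg\,\bigl[\{1-\pi(c^\top z)\}U-\pi(c^\top z)V\bigr]dz=\int fg\,\pi(c^\top z)\,\bigl(e^{-c^\top z}U-V\bigr)\,dz. \tag{7}
$$

**Lemma 2.** *Assume (A) with $p:\mathbb R\to(0,1)$ continuous, or (B) with $p=\pi$. Let $p_n\to p$ pointwise, let $|\varphi_n|\le L$, and suppose that $\lVert\mathbb E[R(\varphi_n,c_n)k_z]\rVert\to0$ under the risks $p_n$. Then along a subsequence $\varphi_n\to\varphi$ weak-star in $L^\infty$ of the law of $x$, $c_n\to c\in\mathbb R^r$, and*
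$$
e^{-c^\top z}U(z)=V(z)\quad\text{for all }z. \tag{8}
$$

*Proof.* Take a weak-star convergent subsequence. Under either condition $F(\cdot\mid z)$ is continuous in total variation, and hence absolutely continuous with respect to the law of $x$. So $U_n\to U$ and $V_n\to V$ pointwise and boundedly, and the limits are continuous.

Suppose that $|c_n|\to\infty$ and $c_n/|c_n|\to u$. In (7) take smooth $f$ with compact support on either side of the hyperplane $u^\top z=0$. This gives $V=0$ on $\{u^\top z\ge0\}$ and $U=0$ on $\{u^\top z\le0\}$.

Under (A), $Bz$ ranges over an open set within each half-space while $\zeta$ is held fixed. Then (F2) gives both $\varphi=0$ and $\varphi=1$ almost everywhere. Under (B), each of the two closed half-spaces contains a half-line of $\{td:t\in\mathbb R\}$. Then (F3) gives both $\int\varphi\,F(dx\mid0)=0$ and $\int(1-\varphi)F(dx\mid0)=0$. Both cases are contradictory, so $c_n$ is bounded. Along a further subsequence, (8) is the limit of (7). ∎

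### A.3 Proof of Theorem 2 and Corollary 1

Choose linear coordinates $z=(w,\zeta,z'')$ with $w=Bz$, and write $c^\top z=b^\top w+j\zeta+c''^\top z''$ and $h=\beta^\top b$.

**Step 1: exact solutions.** Suppose (8) holds. It reads
$$
e^{-c^\top z}\int(1-\varphi)\,p(\xi+\zeta)\,e^{x^\top w}dF=\int\varphi\,\{1-p(\xi+\zeta)\}\,e^{x^\top w}dF .
$$
The two sides are not identically zero, since (F2) would then give $\varphi=0$ and $\varphi=1$. Hence $c''=0$. Let $\nu$ be the image of $(1-\varphi)F$ under $x\mapsto x-b$. By (F2), for every $\zeta$,
$$
e^{-j\zeta}\,p(\xi+h+\zeta)\,\nu(dx)=\{1-p(\xi+\zeta)\}\,\varphi(x)F(dx). \tag{9}
$$
So $\nu$ and $\varphi F$ are non-zero and have the same null sets. Their density ratio does not depend on $\zeta$. Fix an $x$ at which (9) gives this ratio for all rational $\zeta$. Continuity of $p$ then yields (5).

If $\Delta(p)=0$, Lemma 2 gives (8) and hence (5). Together with Lemma 1 this proves (b).

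For $p=\pi$, equation (5) forces $j=1$ and $h=0$, and (9) becomes $e^\xi\nu=\varphi F$. Since $h=0$, the shift by $b$ preserves $\xi$. Thus, for every continuous $G$ of at most exponential growth,
$$
e^{-b^\top w}\int(1-\varphi)\,e^{\xi}G(\xi)\,e^{x^\top w}dF=\int\varphi\,G(\xi)\,e^{x^\top w}dF. \tag{10}
$$

**Step 2: approximate solutions.** By Lemma 1, part (a) follows once $\liminf_{\theta\to0}\Delta(p_\theta)/|\theta|>0$. Suppose not. Then there are non-zero $\theta_n\to0$ and pairs $(\varphi_n,c_n)$ with $\lVert\mathbb E[R(\varphi_n,c_n)k_z]\rVert=o(\theta_n)$ under $p_n=p_{\theta_n}$.

Take the subsequence of Lemma 2. By Step 1, $c_n''\to0$, $h_n\to0$ and $s_n=j_n-1\to0$. Put $\rho_n=|\theta_n|+|s_n|+|h_n|$. Along a further subsequence, $(\theta_n,s_n,h_n)/\rho_n\to(a_1,a_2,a_3)\ne0$. Define
$$
M_n(z)=\int\bigl[e^{-c_n^\top z}(1-\varphi_n)\,p_n(\eta)-\varphi_n\{1-p_n(\eta)\}\bigr]e^{x^\top w}dF .
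$$
For smooth $a$ of compact support, apply (7) to
$$
f=\frac{a(z)\int e^{x^\top w}dF}{g(z)\,\pi(c_n^\top z)} .
$$
These functions are bounded in $\mathcal H$ by (F1). Hence $\int aM_n\,dz=o(\rho_n)$. The same follows for
$$
M_n^*(w,\zeta,z'')=M_n(w,\zeta,z'')+e^{\beta_0+\zeta}M_n(w+\beta,\zeta,z''),
$$
because translations and smooth multipliers preserve the class of test functions.

**Step 3: removing the unknown function.** As in (6),
$$
M_n^*=\int\bigl[e^{-c_n^\top z}(1-\varphi_n)\,p_n(1+e^{\eta-h_n})-\varphi_n(1-p_n)(1+e^\eta)\bigr]e^{x^\top w}dF .
$$
With $\pi$ and $\lambda$ evaluated at $\eta$, Taylor's formula gives
$$
\begin{aligned}
(1-p_n)(1+e^\eta)&=1-\theta_n\pi\lambda+O(\rho_n^2),\\
e^{-j_n\zeta}\,p_n(1+e^{\eta-h_n})&=e^{\xi}\{1+\theta_n(1-\pi)\lambda-s_n\zeta-h_n\pi\}+O(\rho_n^2).
\end{aligned}
$$
For $z$ in a compact set the remainders are at most $C\rho_n^2e^{C|x|}$, which is integrable against $e^{x^\top w}F$.

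The zero-order terms contribute to $M_n^*$ a function of $(w,z'')$ alone. It is annihilated exactly by any $a$ with $\int a\,d\zeta\equiv0$, so no rate of convergence is needed for $\varphi_n$. For such $a$, divide by $\rho_n$ and pass to the limit, using weak-star convergence and (10). The terms $(1-\pi)\lambda$ and $\pi\lambda$ combine, and the continuous function
$$
\int\{a_1\lambda(\xi+\zeta)-a_2\zeta-a_3\pi(\xi+\zeta)\}\,\varphi(x)\,e^{x^\top w}F(dx)
$$
is orthogonal to every such $a$. It therefore does not depend on $\zeta$.

**Step 4: the contradiction.** Subtract the value at $\zeta=0$ and apply (F2) for each rational $\zeta$. Since $\varphi F\ne0$, there is an $x$ at which
$$
a_1\lambda(\xi+\zeta)-a_2\zeta-a_3\pi(\xi+\zeta)
$$
is constant over rational $\zeta$, and so over all $\zeta$. But $\lambda$, $1$, $\eta$ and $\pi$ are linearly independent and $(a_1,a_2,a_3)\ne0$. This proves (a). ∎

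**The corollary.** Let $I_0$ be a set of $m$ covariates containing the corrupted ones. An affine error on $I_0$ is an affine error on every superset. A false rejection requires a rejection for one of the $\binom{N-m}{m}$ supersets of $I_0$ of size $2m$, so Theorem 1 gives the level.

For each set of size $2m$, the complement has at least $2m+1$ members and $\gamma\ne0$. The rank condition then fails only on a proper algebraic set of precision matrices. Every set $I$ of size $m$ lies, together with $I_0$, in a set of size $2m$, to which Theorem 2 applies. A union bound over $I$ completes the proof. ∎

### A.4 Proof of Theorem 3

The proof uses only that the functions $\varphi$ are uniformly bounded. Exchanging the outcome labels if necessary, we may assume that $\lambda$ equals a polynomial $\ell$, of degree at least two, for all large $\eta$.

Suppose that $\Delta(p_\theta)\ge|\theta|^\kappa$ fails along non-zero $\theta_n\to0$. Choose $(\varphi_n,c_n)$ with $\lVert\mathbb E[Rk_z]\rVert\le|\theta_n|^\kappa$, and take the subsequence of Lemma 2. By Lemma 1 it suffices to reach a contradiction.

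**Step 1: the limiting slope.** We show that $j=c^\top d$ equals one. In this step expectations are under $F(\cdot\mid0)$, and $\psi(\xi)=\mathbb E[\varphi\mid\xi]$. At $z=td$, with $v=e^{-t}$, equation (8) is
$$
v^j\,\mathbb E\frac{1-\psi}{1+ve^{-\xi}}=\mathbb E\frac{\psi\,ve^{-\xi}}{1+ve^{-\xi}},\qquad v>0. \tag{11}
$$
At $v=1$ this gives $\mathbb E\psi=\mathbb E\pi(\xi)<1$. As $v\to0$, the left side is therefore asymptotic to a positive multiple of $v^j$. The right side has an asymptotic expansion to all orders in positive integer powers of $v$. So $j$ is a positive integer.

Polynomial division in (11) now shows that
$$
\mathbb E\,\frac{(-e^\xi)^j(1-\psi)+\psi}{1+ve^{-\xi}}
$$
is a polynomial in $v$. It tends to zero as $v\to\infty$, so it vanishes. By (F3), $\psi=(-1)^{j-1}e^{j\xi}(1-\psi)$ almost surely.

If $j$ is odd, then $\psi>0$. If $j$ is even, then $\psi(1-e^{-j\xi})=1$. Boundedness of $\psi$ then excludes zero from the support of $\xi$, which is an interval, so $\psi$ again has one sign. In both cases $\mathbb E[\psi e^{-\xi}]\ne0$. The right side of (11) is thus of exact order $v$, and $j=1$.

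**Step 2: a window far out along $d$.** The function $z\mapsto\int(1-\varphi)F(dx\mid z)$ is continuous and is positive at $0$. Choose a smooth probability density $a$ supported in a small ball about $0$, and put $\mu(dx,dz)=F(dx\mid z)\,a(z)\,dz$. Then
$$
a_*=\int(1-\varphi)e^{-c^\top z}d\mu>0,\qquad \int\varphi e^{-\eta}d\mu=a_* .
$$
The second equation follows from (8) at $z+td$, on multiplying by $e^t$ and letting $t\to\infty$.

Write $\theta=\theta_n$, $s=c_n^\top d-1$, $\rho=|\theta|+|s|\to0$ and $\chi_n=(1-\varphi_n)e^{-c_n^\top z}$. Define
$$
m_n(t)=e^{-st}\int\chi_n\,p_\theta(\eta+t)\,d\mu-e^t\int\varphi_n\{1-p_\theta(\eta+t)\}\,d\mu .
$$
By (B1), $e^{-t}m_n(t)$ is the value of (7) at $f(z)=a(z-td)/\{g(z)\pi(c_n^\top z)\}$. By (B3) and (F1),
$$
|m_n(t)|\le\rho^\kappa\exp\{(1+o(1))t^2/(2\sigma^2)\}.
$$
Choose $\delta\in(0,1/2)$ with $(1+2\delta)\tau^2/\sigma^2<\kappa-1-\delta$, and set
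$$
t_0^2=2\tau^2(1+2\delta)\log(1/\rho),\qquad t_1=t_0+\sqrt{t_0}.
$$
For large $n$, $|m_n(t)|\le\rho^{1+\delta}$ on $[t_0,t_1]$. On this interval $e^t=\rho^{-o(1)}$.

**Step 3: expansion in the window.** Let $\mu'$ be the restriction of $\mu$ to $\{|\eta|\le t_0-1\}$. By (B2), the omitted mass is at most $\rho^{1+2\delta-o(1)}$. Expanding in $s$ and $\theta$ gives, uniformly on $[t_0,t_1]$,
$$
m_n(t)=A_n(e^{-t})-st\int\chi_n\,\pi(\eta+t)\,d\mu'+\theta\int(\chi_n+e^t\varphi_n)\,(\pi'\lambda)(\eta+t)\,d\mu'+O(\rho^{1+\delta}),
$$
where
$$
A_n(v)=\int\frac{\chi_n-\varphi_ne^{-\eta}}{1+ve^{-\eta}}\,d\mu' .
$$
Both $1-\pi(\eta+t)$ and $\pi'(\eta+t)$ are at most $e^{-\eta-t}$, and $|e^t\pi'(\eta+t)-e^{-\eta}|\le2e^{-2\eta-t}$. Also $\lambda(\eta+t)=\ell(\eta+t)$ unless $\eta<C-t_0$, an event whose contribution is negligible by (B2). Combining these bounds with Step 2,
$$
A_n(e^{-t})+P_n(t)=O(\rho e^{-t_0/2})\quad\text{on }[t_0,t_1], \tag{12}
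$$
where
$$
P_n(t)=-st\int\chi_n\,d\mu+\theta\int\varphi_ne^{-\eta}\,\ell(\eta+t)\,d\mu .
$$
The polynomial $P_n$ has coefficients $O(\rho)$. Its leading coefficient is $\theta\{a_*+o(1)\}$ times that of $\ell$, and its linear coefficient is $-s\{a_*+o(1)\}+O(\theta)$. Since $\ell$ has degree at least two, some non-constant coefficient of $P_n$ is at least $\rho/C$ in absolute value.

**Step 4: $A_n$ cannot follow a polynomial in $t$.** For $0\le v\le e^{-t_0}$ we have $ve^{-\eta}\le1/e$ on the support of $\mu'$. Truncate the geometric series at degree $D=\lceil2\log(1/\rho)\rceil=O(t_0^2)$. This gives a polynomial $\tilde A_n$ in $v$ within $C\rho^2$ of $A_n$. By (12), $|\tilde A_n|\le\rho t_0^C$ on $[e^{-t_1},e^{-t_0}]$.

Markov's inequality for polynomials bounds the derivative of a polynomial of degree $D$ on an interval by $2D^2$ times its maximum modulus, divided by the length of the interval. Hence $|\tilde A_n'|\le\rho t_0^Ce^{t_0}$ there. As $t$ runs over $[t_1-1,t_1]$, the variable $e^{-t}$ covers a length of at most $Ce^{-t_1}$. By (12), $P_n$ therefore oscillates by at most $\rho t_0^Ce^{-\sqrt{t_0}}$ on this unit interval.

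The degree of $P_n$ is fixed and $t_1\le2t_0$. All its non-constant coefficients are thus at most $\rho t_0^Ce^{-\sqrt{t_0}}=o(\rho)$, which contradicts Step 3. ∎

### A.5 Proof of Proposition 1

**(a)** Let $T$ reflect the first coordinate of $x$ about $M$, so that $x_1\mapsto2M-x_1$, and let the error apply $T$ with probability $1/2$. Given the law $P$ of the records, let $P'$ be the law obtained by applying $T$ exactly when $y=1$. Since $T^2=\mathrm{id}$, the laws $P$ and $P'$ produce the same observed law.

Let $P''$ have the covariate law of $P'$ and the logistic risk $\pi(x_1-M)$. Redrawing the outcome of $P'$ from this risk changes it with probability $\mathbb E_P\,\pi(x_1-M)$. The power is therefore at most $\alpha+n\,\mathbb E_P\,\pi(x_1-M)$, which tends to $\alpha$ as $M\to\infty$.

**(b)** Let $\nu$ be the law of $\eta$, and let $\lambda$ vanish outside $[-M,M]$. Let $\nu_\pm$ be $\nu$ conditioned on $\pm\eta>M+1$, and put $\pi_\pm=\int\pi\,d\nu_\pm$. Taking at each $\eta^*$ the sign of $p_\theta(\eta^*)-\pi(\eta^*)$, define the non-negative measure
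$$
\Gamma(d\eta,d\eta^*)=\frac{p_\theta(\eta^*)-\pi(\eta^*)}{\varepsilon\,\{\pi_\pm-\pi(\eta^*)\}}\ \nu_\pm(d\eta)\,\nu(d\eta^*).
$$
Its marginals $\Gamma_1$ and $\Gamma_2$ are at most $(C|\theta|/\varepsilon)\,\nu$. For $|\theta|\le\varepsilon/C$, the measure $\nu-(1-\varepsilon)\Gamma_1-\varepsilon\Gamma_2$ is non-negative. Placing it on the diagonal and adding $\Gamma$ gives a probability law for $(\eta,\eta^*)$.

Set $x=(\eta^*-\eta)/(3\beta)$, choose $z$ so that the linear predictor is $\eta$, and draw $y$ with risk $\pi(\eta)$. The frozen model is then correct, and multiplying $x$ by four changes $\eta$ to $\eta^*$. The recorded predictor has law $\nu$, and its joint measure with the event $y=1$ is
$$
\pi\nu+\varepsilon\int\{\pi(\eta)-\pi(\cdot)\}\,\Gamma(d\eta,\cdot)=p_\theta\,\nu .
$$
So predictions and outcomes have exactly the same law under this null and under the alternative.

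**Scores.** Parts (c) and (d) use a direct consequence of differentiability in quadratic mean. If two paths through one law have scores at $L^2$ distance $\delta$, their $n$-fold products at $\theta=t/\sqrt n$ are within $C|t|\delta+o(1)$ in total variation. It therefore suffices to approximate the score of the alternative by scores of null paths. The score of (4) is $(y-\pi)\lambda(\eta)$ on clean data, and its conditional expectation given the observed record after corruption.

**(c)** Let $f$ be the normal density of $(x,z)$, with covariance $\Sigma$, and put $u=(\beta/|\beta|^2,0)$. Consider the null path with covariance $\Sigma-\theta uu^\top$ and linear predictor $\eta+\theta b(x,z)$, where $b$ is affine. Let its errors add $\pm\sqrt{\theta/\varepsilon}\,u$, each with probability $\varepsilon/2$.

Write $f_y=f\,\pi^y(1-\pi)^{1-y}$. The odd powers of $\sqrt\theta$ cancel, and the normal tails make the Taylor remainder of the likelihood ratio $O(\theta^2)$ in $L^2$. The score is
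$$
\frac{\partial_u^2f_y}{2f_y}-\frac{\partial_u^2f}{2f}+(y-\pi)b=(y-\pi)\Bigl\{\partial_u\log f+\tfrac12-\pi+b\Bigr\}.
$$
Since $\partial_u\log f$ is affine, we may take $b=a_0+a_1\eta-\partial_u\log f-\tfrac12$. The score is then $(y-\pi)\lambda$.

**(d)** Let $F$ be the law of $x$. We use two kinds of null path through the corrupted logistic law.

- The first changes the law of the true $x$ to $(1+\theta a)F$, with $a$ bounded and centred.
- The second changes the law of the replacement to $\{1+\theta\,\mathbf 1(x>u)\,b(\tilde x)\}F(d\tilde x)$. Here $b=\mathbf 1_I/F(I)-\mathbf 1_{I'}/F(I')$ for disjoint intervals $I,I'$ of positive probability.

In the second kind, the replacement laws for $x\le u$ and for $x>u$ are stochastically ordered. The quantile coupling therefore realises them by a random monotone map. Mixing such errors shows that every finite linear combination of these scores is the score of a null path.

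Let $\psi=\psi_0(\tilde x,z)+y\psi_1(\tilde x,z)$ be square integrable and orthogonal to all these scores. The observed law dominates $\varepsilon$ times the product of $F$ and the law of $(z,y)$, and $1/\Pr(y\mid z)\le Ce^{|\zeta|}$. By the Cauchy–Schwarz inequality, $\psi_0$ and $\psi_1$ are integrable under the law of $(x,z)$. Put
$$
\Psi(\tilde x,x)=\mathbb E_z\bigl[\psi_0(\tilde x,z)+\psi_1(\tilde x,z)\,\pi(\xi+\zeta)\bigr],
$$
which is analytic in $x$ for almost every $\tilde x$.

Orthogonality to the second kind of score gives $\Psi(\tilde x,\cdot)=\Psi_0(\cdot)$ for almost every $\tilde x$. Orthogonality to the first says that
$$
(1-\varepsilon)\Psi(x,x)+\varepsilon\int\Psi(\tilde x,x)\,F(d\tilde x)=\Psi_0(x)
$$
is constant. By (F3), $\mathbb E_z[\psi_1(\tilde x,z)\mid\zeta]=0$ for almost every $\tilde x$.

The inner product of $\psi$ with the score of the alternative is $\mathbb E[\psi_1(\tilde x,z)\,\pi'(\eta)\lambda(\eta)]$. It is zero because $(x,\tilde x)$ is independent of $z$. That score therefore lies in the closed linear span of the null scores. ∎
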